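# The Price of Unknown Fatigue in Contextual Advertising Campaigns

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-round advertising campaign, an influencer's spread depends on the round's context and declines with repeated use. We ask how much of the optimal spread can be guaranteed when this decline is unknown. We assume finitely many stationary contexts, additive rewards, a default channel of mean reward 1 that does not tire, and influencer means of at most $e^S$. A greedy algorithm with a falling reserve price obtains, up to a sublinear term, the fraction $\rho(S)$ defined by

$$(1-\rho)\sum_{j=0}^{\lfloor 1/\rho\rfloor}\frac{(j\rho-1)^j}{j!}\,e^{1-j\rho}=1-e^{-S}.$$

The left side is Erlang's waiting-time distribution for the M/D/1 queue. We prove that this ratio is exactly optimal when the number of influencers is unrestricted and their fatigue may react to the campaign. When fatigue is fixed in advance and there is one seed per round, the optimal ratio is $(1+o(1))\ln S/S$ as $S\to\infty$, and the same algorithm attains it. By contrast, always seeding the influencers of highest current potential has worst-case ratio exactly $2/(1+\sqrt{2e^S-1})$.

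## 1 Introduction

Influencer marketing spreads a message by repeatedly seeding a few well-connected users. Since the diffusion network is rarely known, it is natural to treat the influencers as the arms of a bandit and to reward newly activated users [13].

Iacob, Cautis and Maniu [10] introduced a contextual version of this problem. In their model, the spread of influencer $k$ is multiplied by an *external factor* $e^{f(n)\langle\theta_k,Y_t\rangle}$. Here $Y_t$ is the round's context, $n$ counts the influencer's selections, and $f$ is a non-increasing *fatigue* function. Their algorithms, GLM-GT-UCB and LogNorm-LinUCB, seed the influencers whose current potential appears highest. They relate the problem to non-parametric rotting bandits, where the decline is only known to be monotone. However, GLM-GT-UCB takes $f$ as an input, and their $\tilde O(\sqrt T)$ regret bound concerns logarithms of rewards in a model without fatigue.

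There is good reason to hope that these restrictions can be removed. Without contexts and with one seed per round, unknown fatigue is essentially free: myopic selection is optimal [8] and can be learned with $\tilde O(\sqrt{KT})$ regret [17].

Contexts change this, even if they are i.i.d. from a known distribution. An influencer who will tire soon should be saved for her best contexts, while one who will last should be used in mediocre contexts too. The two look the same until the first one tires. We determine the cost of this uncertainty.

*Contribution.* The following results hold in the model of Section 3, which has finitely many stationary contexts, a non-tiring default channel, and means at most $e^S$ times the default's.

- The algorithm Reserve-Greedy has competitive ratio $\rho(S)\ge\ln(1+S)/S$, for any number $L$ of seeds per round. It observes only each round's total reward (Theorem 4.1).
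- No algorithm has a better ratio for all numbers of influencers if each influencer's fatigue may react to the campaign (Theorem 5.1).
- With fatigue fixed in advance and $L=1$, no randomized algorithm beats $(\ln S+\ln\ln S+O(1))/S$. For every $S>0$, worst-case regret is linear, also at logarithmic scale (Theorem 5.2).
- Myopic selection with exact potentials has ratio exactly $2/(1+\sqrt{2e^S-1})$, which is exponentially smaller than $\rho(S)$ (Theorem 6.1).

All the hard instances use the exponential external factor of [10].

## 2 Main Related Work

The Good-Turing approach to discovery is due to Bubeck, Ernst and Garivier [3]. Lagrée et al. [13] applied it to influencers, allowing a known fatigue function, and [10] added contexts. A sequel [11] learns across repeated campaigns. We consider a single campaign, in which the decline cannot be observed beforehand.

Rested rotting bandits were studied in [8, 14, 17]. The closest bandit result to ours is by Seznec et al. [18], who prove linear regret when some arms decay with use and others with time. Seznec's thesis [16] also gives an impossibility result for a linear rotting model. Thus it was known that extensions of rotting bandits can be unlearnable. Our contribution is to find how much can still be obtained, in an environment that changes only through the agent's selections.

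Abrupt fatigue acts as an unknown capacity, which connects our problem to online allocation. For *known* capacities and adversarial arrivals, Ball and Queyranne [2] and Ma and Simchi-Levi [15] obtain tight ratios, of order $1/\ln R$ for values in $[1,R]$. Their prices rise with the used fraction of capacity, which our agent cannot observe. Udwani [19] studies Adwords with unknown budgets and adversarial arrivals. There, each unit of a resource earns the same reward, so the choice of which contexts deserve it does not arise.

We borrow several techniques. Splitting rewards into revenue and utility comes from [4, 5], and time-dependent prices for random arrivals appear in [9]. Our layered instances descend from the triangular instances of [7, 12]. Exhausting whichever resources first reach a quota is the adversary of [19, Theorem 1]. Lower bounds of the form $\log R/\log\log R$ are familiar from posted pricing [1], and the queueing facts we use are classical [6]. To our knowledge, the price schedule, the ratio $\rho(S)$ and the matching context distribution are new.

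## 3 Problem Statement

*Table 1: Summary of notations.*

| Symbol | Meaning |
|---|---|
| $T,\ K,\ L$ | numbers of rounds, influencers, and slots per round |
| $\mathcal Y,\ M,\ \pi$ | the context set, its size, and the context distribution |
| $R=e^S>1$ | known bound on mean rewards |
| $\mu_k(y,n)$ | mean reward of the $n$-th selection of $k$, in context $y$ |
| $n_k(t)$ | one plus the number of selections of $k$ before round $t$ |
| $\mu_{k,t}(y)$ | the current potential $\mu_k(y,n_k(t))$ |
| $D$ | discrepancy of the context sequence |
| $\tau$ | reserve price |

Each influencer $k\in[K]$ has unknown *curves* $\mu_k(y,n)\in[0,R]$, non-increasing in $n$. In round $t$, the agent sees a context $Y_t$ from the finite set $\mathcal Y$ and selects a set $I_t$ of at most $L$ influencers. Each remaining slot goes to a *default channel* of mean reward 1. The agent observes only the total reward $r_t$. Given the past, $Y_t$ and $I_t$, this reward has mean

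$$L+\sum_{k\in I_t}\big(\mu_{k,t}(Y_t)-1\big)\tag{1}$$

and variance at most $v$. Both Poisson and log-normal rewards are covered.

Let $\nu_y(t)$ count the occurrences of $y$ in the first $t$ rounds. We measure stationarity by

$$D=\sum_{y\in\mathcal Y}\max_{t\le T}|\nu_y(t)-t\pi(y)|.$$

For i.i.d. contexts, Doob's $L^2$ inequality gives $\mathbb E D\le2\sum_y\sqrt{T\pi(y)}\le2\sqrt{MT}$.

Let ALG be the sum of (1) over all rounds. Let OPT be the largest such sum over all selection sequences, for the same contexts and curves.

**Problem 1 (Campaigns with Unknown Fatigue).** Given $S$ and $L$, find the largest $c$ for which an agent can guarantee $\mathbb E\,\mathrm{ALG}\ge c\,\mathbb E\,\mathrm{OPT}-o(T)$ with i.i.d. contexts. The guarantee must hold for every fixed $K,\mathcal Y,\pi,v$, uniformly over the curves.

We consider two versions. Fatigue is *fixed* if the curves are chosen before the campaign. It is *reactive* if $\mu_k(\cdot,n+1)$ may be chosen upon the $n$-th selection of $k$, as a function of the history. In that case, values not reached are filled in after round $T$, and OPT is computed on the resulting curves. These are the oblivious and adaptive offline adversaries of competitive analysis.

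Our lower bounds use only *step instances*:

$$\mu_k(y,n)=e^{f_k(n)\langle\theta_k,y\rangle},\qquad f_k(n)=\mathbb I\{n\le c_k\},\qquad \theta_k=S\mathbf e_k,\qquad y\in[0,1]^d,$$

where $\mathbf e_k$ is the $k$-th unit vector. Influencer $k$ is *fresh* for $c_k$ selections, with value $e^{Sy_k}\in[1,R]$. Afterwards she is *tired*, with value 1.

To realize such an instance with basic nodes as in [10], take $L$ influencers with $\theta=0$ as the default. Give each influencer a private audience of $A$ nodes with intrinsic activation probability $1/A$. The expected number of repeated activations is at most $(LTR)^2/A$, which vanishes as $A\to\infty$.

The lower bounds hold even for *informed* agents, which know $\pi$ and all $\theta_k$ and are told the exact current potentials in every round.

## 4 Reserve-Greedy Algorithm

The algorithm seeds an influencer only if her potential exceeds a reserve price. The price depends on time alone, and falls to the value of the default at the end of the campaign.

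### 4.1 The Reserve Price

For $q\in(0,1)$, let

$$W_q=q\,(U_1+\dots+U_G),$$

where the $U_i$ are uniform on $[0,1]$, $\mathbb P(G=n)=(1-q)q^n$ for $n\ge0$, and all variables are independent. This is the stationary waiting time of an M/D/1 queue with arrival rate 1 and service time $q$. Define $\rho=\rho(S)$ and the price $\tau$ by

$$\mathbb P(W_\rho>1)=e^{-S},\qquad \tau(s)=R\,\mathbb P(W_\rho>s).$$

Thus $\tau$ is non-increasing and right-continuous, $\tau(s)=R$ for $s<0$, and $\tau(1)=1$.

**Lemma 4.1.** *The number $\rho$ is well defined. It is the unique root in $(0,1)$ of the equation in the abstract, and $\rho\ge\ln(1+S)/S$. The price satisfies*

$$\tau(s)=\int_{s-\rho}^{s}\tau(x)\,dx\qquad(s\ge0).\tag{2}$$

*For all $w\le R$ and $\sigma\in[0,1]$,*

$$\tau(\sigma)+\int_0^\sigma(w-\tau(s))^+\,ds\ \ge\ \rho w,\tag{3}$$

*with equality when $w=\tau(\sigma-\rho)$.*

To read (3), consider a selection worth $w$ to the optimal schedule, which the agent uses up at time $\sigma T$. The agent earns at least $\tau(\sigma)$ from it. Until then, the selection guarantees a surplus of $(w-\tau)^+$ whenever its context appears. Together these pay for a fraction $\rho$ of its value.

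### 4.2 Estimating the Potentials

Potentials are monotone and bounded, so it suffices to re-estimate them periodically.

> **Algorithm 1: Reserve-Greedy**
>
> **Input:** $K,L,T,S$. Set $\ell=\lceil T^{3/4}\rceil$ and $h=\lceil T^{1/2}\rceil$. Split the campaign into epochs of $\ell$ rounds.
>
> **For** $t=1,\dots,T$:
> 1. If an epoch starts, discard all recorded tests.
> 2. Get the context $Y_t$.
> 3. If some pair $(k,Y_t)$ has fewer than $h$ tests, select $I_t=\{k\}$ and record $r_t-(L-1)$ as a test of that pair.
> 4. Otherwise, let $\hat\mu_k$ be the average of the tests of $(k,Y_t)$. Among the influencers with $\hat\mu_k>\tau(t/T)$, select the $L$ with largest $\hat\mu_k$, or all of them if there are fewer.

### 4.3 Theoretical Analysis

**Theorem 4.1.** *In the model of Section 3, with fixed or reactive fatigue, Reserve-Greedy satisfies*

$$\mathbb E\,\mathrm{ALG}\ \ge\ \rho(S)\,\mathbb E\,\mathrm{OPT}-4LR\,\mathbb ED-KM(10LR+\sqrt v)\,T^{3/4}.$$

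The proof is in Appendix A. It averages the surplus over contexts, charges the optimal schedule using (3), and bounds the estimation error.

The same argument handles audiences that overlap and become depleted, at a cost that is of lower order for large $S$.

**Corollary 4.1.** *Let $L=1$ and let the contexts be i.i.d. Suppose the $n$-th selection of $k$ in context $y$ activates a random set, drawn independently from a law fixed in advance. Assume that:*

- *its inclusion probabilities $p_{k,j}(y,n)$ are non-increasing in $n$ and sum to at most $R$;*
- *the default reaches only new users outside these audiences, one per round on average;*
- *the observed number $r_t$ of new activations has conditional variance at most $v$.*

*Then, up to the error terms of Theorem 4.1, Reserve-Greedy activates in expectation at least $\rho/(1+\rho)$ times as many distinct users as any policy that knows the laws and all the contexts.*

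## 5 Lower Bounds

### 5.1 Reactive Fatigue

**Theorem 5.1.** *For all $S>0$, $L\ge1$ and $\varepsilon>0$, there are $K$, a finitely supported $\pi$ and a constant $C$ with the following property. For each $T$, there is a reactive step instance on which, for every context sequence and every selection sequence,*

$$\mathrm{ALG}\le(\rho(S)+\varepsilon)\,\mathrm{OPT}+C(D+\sqrt T).$$

Since $\mathrm{OPT}\ge LT$, Theorems 4.1 and 5.1 show that **the answer to Problem 1 with reactive fatigue is exactly $\rho(S)$, for every $L$.**

For a deterministic agent with noiseless feedback, the instance can be made fixed. Choose a context sequence with $D\le2\sqrt{MT}$ and simulate the interaction beforehand.

The proof is in Appendix B. The price is the tail of $W_\rho$, and the hard context distribution is built from the reflected variable $1-W_\rho$. This choice makes the available surplus the same at every stage of fatigue, so the agent gains nothing by tiring the influencers faster or more slowly.

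### 5.2 Fixed Fatigue

Theorem 5.1 uses many influencers, each with her own fatigue. For large $S$, one influencer and a scalar context are almost as hard. The following instances have a single fatigue function, as in [10].

**Theorem 5.2.** *Let $K=L=d=1$, with the default channel available. In each part there is a finitely supported distribution of i.i.d. contexts such that, for every randomized informed agent and every $T$, some fixed step instance satisfies the stated bound.*

*(a) For all sufficiently large $S$,*

$$\frac{\mathbb E\,\mathrm{ALG}}{\mathbb E\,\mathrm{OPT}}\le\frac{\ln S+\ln\ln S+C_0}{S}+o(1)\qquad(T\to\infty),$$

*where $C_0$ is an absolute constant.*

*(b) For every $S>0$, $\ \mathbb E[\mathrm{OPT}-\mathrm{ALG}]\ge(R-1)\big(T/12-O(\sqrt T)\big)$.*

*(c) For every $S>0$, if ALG and OPT sum the logarithms of the mean rewards, then $\mathbb E[\mathrm{OPT}-\mathrm{ALG}]\ge S\big(T/12-O(\sqrt T)\big)$.*

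The proof is in Appendix C. By part (a) and Theorem 4.1, the answer to Problem 1 with fixed fatigue and $L=1$ is $(1+o(1))\ln S/S$ as $S\to\infty$.

By part (c), the logarithmic-scale regret bound of [10] has no sublinear extension to unknown fatigue when regret is measured against the best schedule. Taking $S=1$ shows this under the normalization $\|\theta\|,\|Y\|\le1$.

## 6 Comparison with Myopic Selection

The *myopic rule* knows the current potentials and maximizes (1) in every round. It is the rule that upper-confidence indices on the remaining potential are designed to approximate.

**Theorem 6.1.** *Let $\rho_0=2/(1+\sqrt{2R-1})$. In the model of Section 3, the myopic rule satisfies $\mathrm{ALG}\ge\rho_0\,\mathrm{OPT}-4LRD$. No larger ratio holds for all $K$, even on fixed step instances with i.i.d. contexts.*

The proof is in Appendix D. Table 2 evaluates the formulas. The gap persists with perfect estimates, so tighter confidence bounds cannot close it.

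*Table 2: Worst-case fraction of the optimal spread.*

| $S$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Myopic rule, $\rho_0$ | 0.644 | 0.424 | 0.110 | 0.009 |
| Reserve-Greedy, $\rho$ | 0.733 | 0.587 | 0.381 | 0.252 |

## 7 Conclusion

Stationary contexts make unknown fatigue cost a constant fraction of a campaign's spread in the worst case. With a default channel, a falling reserve price is exactly optimal against reactive fatigue. For one seed per round and large $S$, it is also asymptotically optimal against fixed fatigue.

We have not determined the exact ratio of randomized agents against fixed fatigue at a given $S$. It may exceed $\rho(S)$, since randomization helps with unknown budgets in [19]. We also make no optimality claim for the $T^{3/4}$ term or for the ratio in Corollary 4.1.

## References

[1] M. Babaioff, L. Blumrosen, S. Dughmi, Y. Singer. Posting prices with unknown distributions. *ICS*, 2011.

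[2] M. Ball, M. Queyranne. Toward robust revenue management: competitive analysis of online booking. *Operations Research*, 2009.

[3] S. Bubeck, D. Ernst, A. Garivier. Optimal discovery with probabilistic expert advice: finite time analysis and macroscopic optimality. *JMLR*, 2013.

[4] N. Devanur, K. Jain, R. Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. *SODA*, 2013.

[5] A. Eden, M. Feldman, A. Fiat, K. Segal. An economics-based analysis of RANKING for online bipartite matching. *SOSA*, 2021.

[6] A. K. Erlang. The theory of probabilities and telephone conversations. *Nyt Tidsskrift for Matematik B*, 1909.

[7] G. Goel, A. Mehta. Online budgeted matching in random input models with applications to Adwords. *SODA*, 2008.

[8] H. Heidari, M. Kearns, A. Roth. Tight policy regret bounds for improving and decaying bandits. *IJCAI*, 2016.

[9] Z. Huang, Z. G. Tang, X. Wu, Y. Zhang. Online vertex-weighted bipartite matching: beating $1-1/e$ with random arrivals. *ICALP*, 2018.

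[10] A. Iacob, B. Cautis, S. Maniu. Contextual bandits for advertising campaigns: a diffusion-model independent approach (extended version). arXiv:2201.05231, 2022.

[11] A. Iacob, B. Cautis, S. Maniu. Sequential learning algorithms for contextual model-free influence maximization. *KDD*, 2023.

[12] R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.

[13] P. Lagrée, O. Cappé, B. Cautis, S. Maniu. Algorithms for online influencer marketing. arXiv:1702.05354.

[14] N. Levine, K. Crammer, S. Mannor. Rotting bandits. *NIPS*, 2017.

[15] W. Ma, D. Simchi-Levi. Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios. arXiv:1905.04770.

[16] J. Seznec. *Sequential machine learning for intelligent tutoring systems*. PhD thesis, Université de Lille, 2020.

[17] J. Seznec, A. Locatelli, A. Carpentier, A. Lazaric, M. Valko. Rotting bandits are not harder than stochastic ones. *AISTATS*, 2019. arXiv:1811.11043.

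[18] J. Seznec, P. Ménard, A. Lazaric, M. Valko. A single algorithm for both restless and rested rotting bandits. *AISTATS*, 2020. arXiv:2604.21432.

[19] R. Udwani. Adwords with unknown budgets and beyond. arXiv:2110.00504.

## A Reserve-Greedy: Theoretical Analysis

### A.1 Proof of Lemma 4.1

**Existence.** We have
$$\mathbb P(W_q>1)=\sum_n(1-q)q^n\,\mathbb P(U_1+\dots+U_n>1/q).$$
This is continuous in $q$ and tends to 0 and 1 at the two ends of $(0,1)$. The variable $G$ increases stochastically with $q$. The probability inside the sum is non-decreasing in $n$ and $q$, and strictly increasing in $q$ when $n>1/q$. So the sum is strictly increasing, and $\rho$ exists and is unique.

**The delay equation.** Given $G\ge1$, which has probability $q$, the variable $W_q$ is distributed as $qU_1$ plus an independent copy of $W_q$. Hence

$$\mathbb P(W_q>s)=\int_{s-q}^s\mathbb P(W_q>x)\,dx\qquad(s\ge0),\tag{4}$$

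which proves (2). The distribution function $F$ of $W_q$ is therefore Lipschitz on $[0,\infty)$ and satisfies

$$F'(s)=F(s)-F(s-q)\ \text{ for a.e. }s>0,\qquad F(0)=1-q,\qquad F=0\text{ on }(-\infty,0).\tag{5}$$

These conditions determine $F$ on successive intervals of length $q$.

The functions $g_j(s)=(jq-s)^je^{s-jq}/j!$ satisfy $g_0'=g_0$. For $j\ge1$, they satisfy $g_j'(s)=g_j(s)-g_{j-1}(s-q)$ and $g_j(jq)=0$. Thus $F(s)=(1-q)\sum_{0\le j\le s/q}g_j(s)$. Setting $s=1$ gives the equation in the abstract.

**The bound on $\rho$.** For $q=\ln(1+S)/S$, the function $e^{-Ss}$ also solves (4), and it exceeds 1 for $s<0$. So $\delta=\sup_s(\mathbb P(W_q>s)-e^{-Ss})^+$ satisfies $\delta\le q\delta$, which forces $\delta=0$. Hence $\mathbb P(W_q>1)\le e^{-S}$ and $\rho\ge q$.

**Inequality (3).** Since $w-\tau(s)\le0$ for $s<0$, equation (2) gives

$$\int_0^\sigma(w-\tau(s))^+ds\ge\int_{\sigma-\rho}^\sigma(w-\tau(s))\,ds=\rho w-\tau(\sigma).$$

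If $w=\tau(\sigma-\rho)$, then $w-\tau(s)$ is non-positive before $\sigma-\rho$ and non-negative after it, so equality holds. ∎

### A.2 Proof of Theorem 4.1

The first three steps hold for every realization and every selection sequence.

**Preliminaries.** Write $\tau_t=\tau(t/T)$. Define the best available surplus and the agent's shortfall by

$$u_t(y)=\max_{|I|\le L}\sum_{k\in I}(\mu_{k,t}(y)-\tau_t),\qquad \Gamma_t=u_t(Y_t)-\sum_{k\in I_t}(\mu_{k,t}(Y_t)-\tau_t).$$

By (1),

$$\mathrm{ALG}=LT+\sum_tu_t(Y_t)+\sum_t|I_t|(\tau_t-1)-\sum_t\Gamma_t.\tag{6}$$

**Averaging over contexts.** The surplus $u_t(y)$ is the sum of $(\mu-\tau_t)^+$ over the $\min(L,K)$ largest potentials $\mu$. Each order statistic of the potentials is non-increasing in $t$, as is $\tau_t$. So $t\mapsto u_t(y)$ has total variation at most $2LR$.

Put $\Delta_y(t)=\nu_y(t)-(t/T)\nu_y(T)$. It vanishes at $t=0$ and $t=T$, and $\sum_y\max_t|\Delta_y(t)|\le2D$. Summation by parts gives

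$$\sum_tu_t(Y_t)-\frac1T\sum_{t=1}^T\sum_{i=1}^Tu_t(Y_i)=\sum_y\sum_{t<T}\Delta_y(t)\big(u_t(y)-u_{t+1}(y)\big)\ge-4LRD.\tag{7}$$

**Charging the optimal schedule.** Describe an optimal schedule by the set $\mathcal O$ of triples $(i,k,n)$ such that it selects $k$ for the $n$-th time in round $i$. For each triple, put $w=\mu_k(Y_i,n)$. Let $t^*$ be the round of the *agent's* $n$-th selection of $k$, or $T$ if there is none.

For $t\le t^*$ we have $n_k(t)\le n$, and therefore

$$\mu_{k,t}(Y_i)\ge w.\tag{8}$$

The triples with a given $i$ involve distinct influencers, at most $L$ of them. So $u_t(Y_i)$ is at least the sum of $(w-\tau_t)^+\mathbb I\{t\le t^*\}$ over those triples.

Distinct triples have distinct pairs $(k,n)$, and $\tau_t\ge\tau_T=1$. So $\sum_t|I_t|(\tau_t-1)\ge\sum_{\mathcal O}(\tau_{t^*}-1)$. Together with (6) and (7), this gives

$$\mathrm{ALG}+4LRD+\sum_t\Gamma_t\ \ge\ LT+\sum_{\mathcal O}\Big[\tau_{t^*}-1+\frac1T\sum_{t\le t^*}(w-\tau_t)^+\Big].\tag{9}$$

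Since $\tau$ is non-increasing, the last term in the bracket is at least $\int_0^{t^*/T}(w-\tau(s))^+ds$. By (3), the right side of (9) is at least

$$LT-|\mathcal O|+\rho\sum_{\mathcal O}w\ \ge\ \rho\Big(LT-|\mathcal O|+\sum_{\mathcal O}w\Big)=\rho\,\mathrm{OPT}.$$

**The estimation error.** There are at most $2T^{1/4}$ epochs, each with at most $KMh\le2KMT^{1/2}$ tests. In a test round, $\Gamma_t\le2LR$. Tests therefore contribute at most $8KMLRT^{3/4}$ to $\sum_t\Gamma_t$.

In any other round, $I_t$ maximizes the estimated surplus, so $\Gamma_t\le\sum_k|\hat\mu_k-\mu_{k,t}(Y_t)|$. For a given epoch and pair $(k,y)$, this estimation error is at most the decrease of $\mu_{k,t}(y)$ within the epoch plus $|\xi|$. Here $\xi$ is the total noise in that pair's tests, divided by $h$.

For each pair, the decreases sum to at most $R$ over all epochs. They contribute at most $\ell KMR\le2KMRT^{3/4}$.

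The noise terms are martingale differences and there are at most $h$ tests, so $\mathbb E\xi^2\le v/h$. They contribute at most $TKM\sqrt{v/h}\le KM\sqrt v\,T^{3/4}$ in expectation. Adding the three contributions proves the theorem. ∎

### A.3 Proof of Corollary 4.1

Condition on the contexts, and run the competing policy with independent activations. Let $\mathcal A_t$ be the set of audience nodes activated by the agent up to round $t$. The potentials are now

$$\mu_{k,t}(y)=\sum_{j\notin\mathcal A_{t-1}}p_{k,j}(y,n_k(t)),$$

which lie in $[0,R]$ and are non-increasing in $t$.

Let $\mathcal O$ list the competitor's selections, and give $(i,k,n)$ the weight $w=\sum_{j\notin\mathcal A_T}p_{k,j}(Y_i,n)$. Then (8) holds. The proof above therefore applies with OPT replaced by $X=T-|\mathcal O|+\sum_{\mathcal O}w$.

By independence, the competitor activates at most $\mathbb EX$ users outside $\mathcal A_T$ in expectation. Its expected spread $V$ thus satisfies $V\le\mathbb EX+\mathbb E\,\mathrm{ALG}$. So $\mathbb E\,\mathrm{ALG}\ge\rho(V-\mathbb E\,\mathrm{ALG})$ up to the error terms, and the claim follows. ∎

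## B Reactive Fatigue: Proof of Theorem 5.1

**A distribution with constant surplus.** Let $\sigma\in(0,1]$ have the law of $1-W_\rho$ given $W_\rho<1$. Put $w(\sigma)=\tau(\sigma-\rho)\in[1,R]$ and $\bar w=\mathbb Ew(\sigma)$. We claim that, for every $x\in[0,1)$,

$$\mathbb E\big[(w(\sigma)-\tau(x))^+\,\mathbb I\{\sigma>x\}\big]=H,\qquad\text{where }H=\rho\bar w-\mathbb E\tau(\sigma).\tag{10}$$

Let $F$ be the distribution function of $W_\rho$. The variable $\sigma$ has an atom at 1. By (5), its density at almost every $s\in(0,1)$ is

$$\phi(s)=\frac{F(1-s)-F(1-s-\rho)}{F(1)}=\mathbb P(s<\sigma\le s+\rho).$$

Let $g(s)=\tau(s-\rho)-\tau(s)$. By (2), $g=-\tau'$ almost everywhere on $(0,\infty)$. For $\sigma>x$,

$$(w(\sigma)-\tau(x))^+=\tau(\sigma-\rho)-\tau(\max\{x,\sigma-\rho\})=g(\sigma)-\int_x^1g(s)\,\mathbb I\{s<\sigma\le s+\rho\}\,ds.$$

Taking expectations, the left side of (10) equals

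$$g(1)\mathbb P(\sigma=1)+\int_x^1g(s)\big[\phi(s)-\mathbb P(s<\sigma\le s+\rho)\big]ds=g(1)\mathbb P(\sigma=1).$$

It is therefore constant in $x$. Its integral over $x\in[0,1)$ is $\mathbb E\int_0^\sigma(w(\sigma)-\tau(x))^+dx$, which equals $H$ by the equality case of (3). This proves (10).

**Discretization.** Fix integers $N\ge1$ and $B\ge4L$. Let $J=\lceil N\sigma\rceil$. For $j\in[N]$, set

$$m_j=\mathbb P(J=j),\qquad w_j=\tau(j/N-\rho),\qquad p_j=\tau((j-1)/N).$$

Both $w_j$ and $p_j$ lie in $[1,R]$. We have $w_J\le w(\sigma)$, and $\mathbb Ew_J\to\bar w$ as $N\to\infty$ by right-continuity and bounded convergence. By (10), and because $\tau$ is $R$-Lipschitz on $[0,\infty)$,

$$\sum_{j\ge i}m_j(w_j-p_i)^+\le H\quad(i\in[N]),\qquad\sum_im_ip_i\le\mathbb E\tau(\sigma)+\frac RN.\tag{11}$$

**The contexts.** Let $K_i=B^{2(N+1-i)}$ for $i\in[N]$, let $K_{N+1}=0$, and take $K=K_1$.

A context is a pair $(j,Q)$. Under $\pi$, the class $j$ has probability $m_j$. Given $j$, the set $Q\subseteq[K]$ contains each influencer independently with probability $B/K_j$. Encode the context in $[0,1]^{K+1}$ by
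$$y_k=\mathbb I\{k\in Q\}\frac{\ln w_j}{S}\quad(k\le K),\qquad y_{K+1}=j/N.$$
A fresh influencer in $Q$ is then worth $w_j$, and every other option is worth 1.

Below, the constants in $O(\cdot)$ depend only on $S,L,N,B$.

**The fatigue.** Process the agent's selections one at a time, in order of index within a round. There are $N$ phases. Phase $i$ starts with a set $\mathcal K_i$ of $K_i$ fresh influencers and has the quota

$$a_i=\lfloor LTm_i/K_i\rfloor+1.$$

A fresh influencer becomes tired after her $a_i$-th selection within phase $i$. That is, $c_k$ is set to her total number of selections so far. The phase ends when $K_{i+1}$ fresh influencers remain. After round $T$, continue with fictitious selections until phase $N$ ends.

This defines a reactive step instance. The layer $\Lambda_i=\mathcal K_i\setminus\mathcal K_{i+1}$, with $\mathcal K_{N+1}=\emptyset$, has at least $(1-B^{-2})K_i$ members. Each of them has $c_k\ge a_i$.

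**The agent's reward.** Only selections of fresh influencers earn more than 1. In phase $i$, such a selection earns an excess of at most $(p_i-1)+\psi_i(Y_t)$, where

$$\psi_i(j,Q)=(w_j-p_i)^+\,\mathbb I\{Q\cap\mathcal K_i\ne\emptyset\}.$$

The phase contains at most $K_ia_i\le LTm_i+K_i$ such selections, and at most $L$ in any round.

For $j<i$, the set $Q$ meets any given set of size $K_i$ with probability at most $K_iB/K_j\le1/B$. By (11), the $\pi$-mean of $\psi_i$ is thus at most $H+R/B$, whatever $\mathcal K_i$ is.

Over any interval of rounds, $\sum_t\psi_i(Y_t)$ exceeds the interval's length times this mean by at most $2RD$. The intervals spanned by the phases have total length at most $T+N$. Using (10) and (11),

$$\begin{aligned}\mathrm{ALG}&\le LT\Big(1+\sum_im_i(p_i-1)+H+\frac RB\Big)+O(D+1)\\&\le LT\Big(\rho\bar w+\frac RN+\frac RB\Big)+O(D+1).\end{aligned}\tag{12}$$

**The optimal reward.** Fix the realized contexts and layers, and consider the following randomized schedule. In a context $(j,Q)$ with $|Q\cap\Lambda_j|\ge L$, with probability $1-B^{-2}$ select a uniformly random $L$-subset of $Q\cap\Lambda_j$. In all other cases use the default.

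Under $\pi$ and given $j$, the size $|Q\cap\Lambda_j|$ is binomial with mean at least $3B/4\ge3L$. By Chebyshev's inequality, it is below $L$ with probability at most $3/B$. So a context of class $j$ is served with probability at least $1-4/B$.

By symmetry, under $\pi$ each $k\in\Lambda_j$ is selected with probability at most
$$(1-B^{-2})Lm_j/|\Lambda_j|\le Lm_j/K_j.$$
Along the fixed context sequence, her number of selections thus has mean at most $a_j+D$ and variance at most $T$. In expectation, at most $D+\sqrt T$ of these selections occur after she tires.

OPT is at least the mean reward of this schedule, so

$$\mathrm{OPT}\ge LT(1-4/B)\,\mathbb Ew_J-O(D+\sqrt T).\tag{13}$$

Finally, choose $N$ and $B$ so large that $\rho\bar w+R/N+R/B\le(\rho+\varepsilon)(1-4/B)\mathbb Ew_J$. The theorem follows from (12) and (13). ∎

## C Fixed Fatigue: Proof of Theorem 5.2

**Preliminaries.** Consider the agent's run with an influencer who never tires. Let $T(c)$ be the round of her $c$-th selection, with $T(0)=0$ and $T(c)=T$ if there is no such round. The run on the instance with threshold $c$ can be coupled to agree with this run through round $T(c)$. Afterwards it earns no excess over the default. The event $\{t\le T(c)\}$ is determined before round $t$, so it is independent of $Y_t$.

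**Part (a).** Let $\gamma=\ln S\ge2$, $\kappa=\gamma/(\gamma-1)$ and $N=\lfloor S/\ln(\gamma S)\rfloor$, so that $(\gamma S)^N\le R$. For $j\in[N]$, a context of level $j$ has fresh value and probability

$$z_j=RS^{1-j}\in[1,R],\qquad b_j=\gamma^j/z_j.$$

The $b_j$ increase and sum to at most $2/S\le1$. The remaining probability goes to a context of value 1.

Instance $j$ has threshold $\lfloor b_jT\rfloor$. Selecting the influencer only at level $j$ shows that $\mathbb E\,\mathrm{OPT}_j\ge T\gamma^j-o(T)$.

Put $T_0=0$, $T_i=T(\lfloor b_iT\rfloor)$ and $\delta_i=\mathbb E[T_i-T_{i-1}]/T$, so that $\sum_i\delta_i\le1$. Consider the excess earned in rounds $T_{i-1}<t\le T_i$.

- Levels up to $i$ contribute at most $T\delta_i\sum_{l\le i}b_lz_l\le T\delta_i\kappa\gamma^i$ in expectation, by the independence noted above.
- The other contexts contribute at most $b_iT\cdot z_i/S=T\gamma^i/S$, since there are at most $b_iT$ selections.

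Hence

$$\frac{\mathbb E\,\mathrm{ALG}_j}{T\gamma^j}\le\gamma^{-j}+\sum_{i\le j}\gamma^{i-j}\Big(\kappa\delta_i+\frac1S\Big).$$

The average of the right side over $j\in[N]$ is at most

$$\frac1N\Big(\frac1{\gamma-1}+\kappa^2\Big)+\frac\kappa S=\frac{\ln S+\ln\ln S+O(1)}{S}.$$

Some $j$ does no better than this average.

**Parts (b) and (c).** Use two equally likely contexts, in which the fresh influencer's excess is $\beta$ and $\beta/2$. In (b), $\beta=R-1$. In (c), take $y\in\{1,1/2\}$, so that $\beta=S$ at logarithmic scale. We measure excess in units of $\beta$.

Let $\delta=\mathbb E\,T(\lfloor T/2\rfloor)/T$. Each selection earns $1/2$, plus another $1/2$ in the better context. So the expected excess through round $T(\lfloor T/2\rfloor)$ is at most $(1+\delta)T/4$.

With threshold $\lfloor T/2\rfloor$, using only the better context earns $T/2-O(\sqrt T)$. The regret is at least $(1-\delta)T/4-O(\sqrt T)$.

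With threshold $T$, always selecting the influencer earns $3T/4$. The agent earns at most $(1+\delta)T/4+3(1-\delta)T/4$, so the regret is at least $(2\delta-1)T/4$.

The average of these two regrets, with weights $2/3$ and $1/3$, is at least $T/12-O(\sqrt T)$. ∎

## D Myopic Selection: Proof of Theorem 6.1

Put $\beta=R-1$. Then $\rho_0\in(0,1)$ solves $\rho_0+\beta\rho_0^2/2=1$.

**The guarantee.** Inequality (9) also holds for the constant price 1, for which the myopic rule has $\Gamma_t=0$. Thus

$$\mathrm{ALG}+4LRD\ge LT+\sum_{\mathcal O}(w-1)^+\frac{t^*}{T}.$$

Since $\mathrm{OPT}\le LT+\sum_{\mathcal O}(w-1)^+$,

$$\mathrm{ALG}+4LRD-\rho_0\mathrm{OPT}\ge(1-\rho_0)LT-\beta\sum_{\mathcal O}(\rho_0-t^*/T)^+.$$

Each round $t<T$ equals $t^*$ for at most $L$ triples, and triples with $t^*=T$ contribute nothing. The last sum is therefore at most $LT\rho_0^2/2$, so the right side is non-negative.

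**Tightness.** Take $N$ groups of $L$ identical influencers, all with threshold $\lfloor\rho_0T/N\rfloor$. Each context $j\in[N]$ has probability $\rho_0/N$, and context $j=0$ has probability $1-\rho_0$. Let $0<\eta<\beta/N$. A fresh member of group $i$ is worth $R-i\eta$ if $j\ge i$, and $1+(N+1-i)\eta$ otherwise.

In every context, these values exceed 1 and strictly decrease with $i$. So the myopic rule uses the groups in order, each in consecutive rounds until it tires. This gives

$$\frac{\mathbb E\,\mathrm{ALG}}{LT}\le1+N\eta+\beta\sum_{i=1}^N\frac{\rho_0}{N}\cdot\frac{\rho_0(N+1-i)}N=1+N\eta+\beta\rho_0^2\frac{N+1}{2N}.$$

Using group $j$ only in context $j$ gives $\mathbb E\,\mathrm{OPT}/(LT)\ge1+\beta\rho_0-N\eta-o(1)$.

Let $T\to\infty$, then $\eta\to0$, then $N\to\infty$. The resulting bound on the ratio tends to $(1+\beta\rho_0^2/2)/(1+\beta\rho_0)=\rho_0$. ∎
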